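# A Simple Proof of the Herbst–Schorfheide Central Limit Theorem for Adaptive SMC Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Herbst and Schorfheide (2013) show that tuning the mutation kernel of a sequential Monte Carlo (SMC) sampler on its own particles leaves the limit distribution unchanged. We derive their theorem from the central limit theorem for *iid* variables. Once test functions are allowed to be random, each step of the sampler can be undone by changing the test function, until only the initial draws remain. We assume a proper prior, a bounded likelihood, tuning parameters that converge at rate $\sqrt N$, and invariant kernels that are smooth in these parameters on a class of possibly unbounded test functions. Multinomial resampling occurs either at prespecified stages or according to the effective sample size, provided that its limit does not lie exactly on the threshold.

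JEL CLASSIFICATION: C11, C15

KEY WORDS: Adaptive Algorithms, Central Limit Theorem, Poissonization, Sequential Monte Carlo

## 1 Introduction

SMC samplers approximate a posterior distribution by repeatedly reweighting, resampling, and moving $N$ particles. In applications the moves are tuned on the particles themselves. The main theoretical result of Herbst and Schorfheide (2013, hereafter HS), their Theorem 4, justifies this practice. If the kernels are invariant and smooth in the tuning parameters, and these parameters converge at rate $\sqrt N$, then the sampler obeys the same central limit theorem (CLT) as one that uses the limiting parameters.

The established proofs move forward through the algorithm. At each random step they split off the new simulation noise, find the limit of its conditional variance, and control its tails. They then prove a conditional CLT for this noise and combine it with the limit from earlier steps.

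In this paper we move backward. We attach a random payoff to each particle and show that the total payoff after a step is asymptotically equivalent to the total of another payoff before it. Repeating this leads to a sum over the initial draws, whose terms are *iid*.

The simplification has three parts. First, normality enters once, through the Lindeberg–Lévy theorem. We need no conditional or martingale CLT, no Lyapunov or Lindeberg condition, and no characteristic functions. Second, reweighting and mutation with a fixed kernel become identities, while resampling and adaptation each take one second-moment bound. Unbounded functions and unequal weights require no separate treatment in these bounds. Third, we use only directional first derivatives. This allows us to check the smoothness condition for the block-mixture kernel of HS, for polynomially bounded functions and priors with all moments.

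Several strands of the literature are relevant. HS follow the induction of Chopin (2004), and Douc and Moulines (2008) give a general forward theory for weighted samples. The simplest earlier treatment of adaptation that we know is Beskos, Jasra, Kantas, and Thiery (2016), which uses conditional characteristic functions. Du and Guyader (2021) give another proof under slightly weaker smoothness conditions. Both papers allow adaptive weights, which we do not, but they require bounded test functions and resampling at every stage. The observation that invariance cancels the first-order effect of tuning is due to HS and Beskos et al., and we retain it. Difference quotients in the tuning parameter appear in Beskos et al. and in Du and Guyader.

The work closest to our method is Kouritzin (2015), who couples branching particle filters to a simpler reduced system. Chan and Lai (2013) group particles by their initial ancestor, and Crisan, Del Moral, and Lyons (1999) relate multinomial resampling to branching. That data-driven resampling times have deterministic limits is known; see Del Moral, Doucet, and Jasra (2012). Our tools are classical: a Poisson sample size (Kac, 1949), quantile coupling (see Bickel and Freedman, 1981), and the compactness argument for uniform laws of large numbers (Jennrich, 1969). Our contribution is the backward induction over random payoffs that joins them.

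Section 2 describes the sampler. Section 3 states the results, Section 4 applies them to Metropolis-Hastings kernels, and Section 5 concludes. Appendix A contains the complete proof of the theorem and uses no result from the SMC literature.

## 2 The SMC Algorithm

Let $\pi_1$ be the prior on $\Theta$ and $\ell$ the likelihood. For $0=\phi_1<\dots<\phi_{N_\phi}=1$, define

$$
Z_n=\int \ell^{\phi_n}d\pi_1,\qquad d\pi_n=\frac{\ell^{\phi_n}}{Z_n}\,d\pi_1,\qquad v_n=\frac{Z_{n-1}}{Z_n}\,\ell^{\phi_n-\phi_{n-1}}.
$$

We write $\pi f=\int f\,d\pi$ and $Kf(\theta)=\int f(\theta')K(\theta,d\theta')$, so that $\pi_{n-1}(v_nf)=\pi_nf$. The Markov kernels $K_{n,z}$ depend measurably on a tuning parameter $z$ in an open subset of $\mathbb R^d$. All functions are measurable. A particle is a pair $x=(\theta,w)$ of a location and a weight.

**Algorithm 1 (Adaptive SMC)**

1. **Initialization.** Draw $\theta^1,\dots,\theta^N$ independently from $\pi_1$ and set $w^i=1$.
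2. **Recursion.** For $n=2,\dots,N_\phi$:
   - (a) **Correction.** Multiply $w^i$ by $v_n(\theta^i)$.
   - (b) **Selection.** Let $ESS=(\sum_i w^i)^2/\sum_i (w^i)^2$. If $ESS<N/2$, draw $N$ new locations independently from the current ones, with probabilities proportional to the weights, and reset the weights to one.
   - (c) **Mutation.** Compute $\hat\zeta_n$ from the history so far. Move each location independently according to $K_{n,\hat\zeta_n}(\theta^i,\cdot)$.

We denote the ratio $\sum_i w^ih(\theta^i)/\sum_iw^i$ after steps (a), (b), and (c) by $\tilde h_{n,N}$, $\hat h_{n,N}$, and $\bar h_{n,N}$. The unknown constants $Z_n$ cancel from these ratios and from $ESS$, so these are the estimators of HS. If all weights vanish, we skip resampling and set the ratio to zero. We also consider the version in which the resampling stages are prespecified.

## 3 Theoretical Properties

### 3.1 Assumptions

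**Assumption 1** *The prior is a probability measure, $\ell$ is bounded, and $Z_2>0$.*

**Assumption 2** *For all $n$ and $z$, the kernel $K_{n,z}$ leaves $\pi_n$ invariant.*

Let $\mathcal G$ be a vector space of $\pi_1$-integrable functions that contains the constants and contains $f$ whenever $|f|\le|g|$ for some $g\in\mathcal G$. The choice that gives the theorem of HS is $\mathcal G=\mathcal H_1$, where

$$
\mathcal H_j=\{h:\ \pi_1|h|^{j+\delta}<\infty\text{ for some }\delta>0\}.
$$

We call a family of functions *dominated* if one member of $\mathcal G$ bounds all of them in absolute value.

**Assumption 3** *For each $n$ there are a nonrandom $\zeta_n$ and a $\rho>0$ such that:*

*(i) $\sqrt N(\hat\zeta_n-\zeta_n)=O_p(1)$.*

*(ii) For every $g\in\mathcal G$ we have $K_{n,\zeta_n}g\in\mathcal G$, and the difference quotients*

$$
D_{t,u}g=\frac{K_{n,\zeta_n+tu}\,g-K_{n,\zeta_n}g}{t},\qquad 0<t\le\rho,\quad |u|=1,
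$$

*are dominated. For each $\theta$ they extend to a continuous function of $(t,u)$ on $[0,\rho]\times\{|u|=1\}$.*

In particular, $K_{n,z}g$ is dominated and continuous in $z$ on the ball $|z-\zeta_n|\le\rho$.

Limits will be expressed through a single *reference particle* $X=(\theta,w)$. It is initialized and corrected as in Algorithm 1 and is moved by $K_n=K_{n,\zeta_n}$. If $\mathbb E[w^2]>2$ after the correction at stage $n$, we call $n$ a *resampling stage* and replace $X$ by a fresh draw from $\pi_n$ with weight one. Under a prespecified schedule we use that schedule instead. By the definition of $v_n$ and by invariance, after each step of stage $n$,

$$
\mathbb E[wf(\theta)]=\pi_nf,\qquad f\in\mathcal G. \tag{1}
$$

**Assumption 4** *Either the resampling stages are prespecified, or $\mathbb E[w^2]\ne2$ after each correction.*

At any point of the algorithm the weights lie in $[0,C]$, where $C\ge1$ is the product of $\sup v_n$ over the corrections made so far. Functions of $x$ are understood to be defined on $\Theta\times[0,C]$. They are dominated if they are bounded in absolute value by $g(\theta)$ for one $g\in\mathcal G$.

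**Lemma 1** *[Weak Law] Under Assumptions 1–4, after every step,*

$$
\frac1N\sum_{i=1}^N\psi(x^i)\xrightarrow{p}\mathbb E[\psi(X)]
$$

*for every dominated $\psi$. The convergence is uniform over any dominated family $\{\psi_a\}$ such that $a$ ranges over a compact metric space and $\psi_a(x)$ is continuous in $a$ for each $x$. With probability tending to one, the algorithm resamples exactly at the resampling stages.*

### 3.2 Undoing a Step

A *payoff* $Y$ assigns to each state $x$, measurably, the law of a real random variable $Y(x)$. We require that $x\mapsto\mathbb E[Y(x)^2]$ is dominated and that

$$
\mathbb E[Y(\theta,w)]=wf(\theta)
$$

for some $f\in\mathcal G$, the *mean function*. Given the particles after a step of stage $n$, draw $Y^i\sim Y(x^i)$ independently and set

$$
T_N(Y)=\frac1{\sqrt N}\sum_{i=1}^N\big(Y^i-\pi_nf\big).
$$

To a payoff $Y$ collected after a step we associate a payoff $Y^\circ$ collected before it:

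| Step | $Y^\circ(\theta,w)$ | Mean function |
|---|---|---|
| Correction | $Y(\theta,wv_n(\theta))$ | $v_nf$ |
| Selection at a resampling stage | sum of a Poisson$(w)$ number of independent copies of $Y(\theta,1)-\pi_nf$ | $f-\pi_nf$ |
| Selection at any other stage | $Y(\theta,w)$ | $f$ |
| Mutation | $Y(\theta',w)$ with $\theta'\sim K_n(\theta,\cdot)$ | $K_nf$ |

Define $\sigma^2(Y)=\mathbb V[Y(X)]$ at the initialization and $\sigma^2(Y)=\sigma^2(Y^\circ)$ after each later step.

**Proposition 1** *[Reduction to the Initial Draws] Under Assumptions 1–4, $T_N(Y)\Longrightarrow N(0,\sigma^2(Y))$ after every step and for every payoff $Y$.*

The proof constructs $T_N(Y)$ and $T_N(Y^\circ)$ on one probability space so that they differ by $o_p(1)$. Since $\hat\zeta_n$ does not appear in the table, adaptation cannot affect the limit. The payoff $w\,(h(\theta)-\pi_nh)$ gives the main result.

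**Theorem 1** *[Adaptive CLT] Suppose that Assumptions 1–4 hold and $h^2\in\mathcal G$. For $n=2,\dots,N_\phi$,*

$$
\sqrt N(\bar h_{n,N}-\pi_nh)\Longrightarrow N(0,\Omega_n(h)).
$$

*The same holds for $\tilde h_{n,N}$ and $\hat h_{n,N}$ with variances $\tilde\Omega_n(h)$ and $\hat\Omega_n(h)$. Starting from $\Omega_1(h)=\mathbb V_{\pi_1}[h]$, the variances are*

$$
\begin{aligned}
\tilde\Omega_n(h)&=\Omega_{n-1}\big(v_n(h-\pi_nh)\big),\\
\hat\Omega_n(h)&=\tilde\Omega_n(h)+\mathbf 1\{n\text{ is a resampling stage}\}\,\mathbb V_{\pi_n}[h],\\
\Omega_n(h)&=\hat\Omega_n(K_nh)+\mathbb E\big[w^2\,\mathbb V_{K_n(\theta,\cdot)}[h]\big],
\end{aligned}\tag{2}
$$

*where $(\theta,w)$ is the reference particle just before the mutation. In particular, the limits are the same as for the sampler with $\hat\zeta_n=\zeta_n$ at every stage.*

### 3.3 Recovering the Theorem of HS

Assumptions 1, 2, and 3(i) are Assumptions 1, 3, and 4(i) of HS. Their Assumption 4(ii) says, for $h\in\mathcal H_2$, that $K_{n,z}h-h$ and $K_{n,z}h^2-h^2$ belong to $\mathcal H_1$ and have uniformly bounded second derivatives in $z$.

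This implies our Assumption 3(ii) with $\mathcal G=\mathcal H_1$. Every $g\in\mathcal H_1$ is a difference of two squares of functions in $\mathcal H_2$. Hence $K_{n,z}g$ lies in $\mathcal H_1$ and has a uniformly bounded second derivative. If $\gamma(\theta)$ is its gradient at $\zeta_n$, Taylor's formula gives $|D_{t,u}g-u'\gamma|\le\text{const}\cdot t$, which yields the continuous extension. Taking $t=\rho$ and coordinate vectors for $u$ shows that $|\gamma|\in\mathcal H_1$, which yields domination.

Theorem 1 therefore covers every $h\in\mathcal H_2$. At a resampling stage, $w=1$ and $\theta\sim\pi_n$ in (2), which is case (a) of Theorem 3 in HS. Otherwise $w$ is the product of the incremental weights since the last resampling, and the expectation in (2) is their multiple integral in case (b). We have thus obtained their Theorem 4, together with the CLTs in their Theorems 1–3.

We impose the conditions at every stage and do not assume the induction hypothesis of HS, their Assumption 2. We neither use nor prove their almost sure limits, which are not part of Theorem 4; see Rohrbach and Jack (2022) on the difficulties with such limits. Our statement also makes explicit two points that HS leave implicit.

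**Resampling decisions.** The variance formulas of HS treat these decisions as given, and Assumption 4 makes them asymptotically nonrandom. A tie can destroy normality even without adaptation. If $\ell$ is the indicator of a set of prior probability $1/2$, the first selection resamples with probability tending to $1/2$. The limit law for $\hat h_{2,N}$ is then an equal mixture of $N(0,2\mathbb V_{\pi_2}[h])$ and $N(0,3\mathbb V_{\pi_2}[h])$.

**The class of test functions.** HS state Assumption 4(ii) without a quantifier on $h$. We read it as applying to all of $\mathcal H_2$, the class over which their induction runs. For general invariant kernels, smoothness for a single $h$ and its square is insufficient. To see this, take $\ell=1$, $\pi_1=N(0,1)$, and $h(\theta)=\theta$, and let $\hat\zeta_2\in(1/(N+1),1/N)$ be a Borel encoding of the $N$ locations. Let $K_{2,z}(\theta,\cdot)=N(0,1)$ unless $\theta$ is one of the points encoded by $z$. From those points, move to $\pm N$ with probability $1/(2N^2)$ each and to zero otherwise. These kernels are invariant, with $K_{2,z}h=0$ and $K_{2,z}h^2=1$ for all $z$. Yet $\bar h_{2,N}=0$ with probability at least $1-1/N$, whereas $\Omega_2(h)=1$.

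## 4 Application to Block Metropolis-Hastings Kernels

The mutation kernel of HS is a finite composition of Metropolis-Hastings updates of blocks $\theta_b$ of $\theta\in\Theta\subseteq\mathbb R^k$. The tuning parameter is $z=(c,\theta^*,\Sigma^*)$, and the proposal for block $b$ is

$$
\alpha N(\theta_b,c^2\Sigma_b^*)+\frac{1-\alpha}2N\big(\theta_b,c^2\operatorname{diag}(\Sigma_b^*)\big)+\frac{1-\alpha}2N(\theta_b^*,c^2\Sigma_b^*).
$$

We condition on the partitions into blocks, which are drawn independently of the particles. HS check their smoothness condition only for one update of one block with $\alpha=1$. For $\alpha<1$ the acceptance probability has kinks in $z$, which Assumption 3(ii) permits.

**Proposition 2** *Suppose that the prior has a Lebesgue density and finite moments of all orders, and let $\mathcal G$ be the polynomially bounded functions. Suppose that $c>0$ and $\Sigma^*$ is positive definite at $\zeta_n$. Then the kernel above satisfies Assumptions 2 and 3(ii) for every $\alpha\in[0,1]$ and any number of blocks and updates.*

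Theorem 1 then applies to all polynomially bounded $h$, provided that Assumptions 1, 3(i), and 4 hold.

## 5 Conclusion

Under the assumptions above, the error of the adaptive sampler has the same limit law as a sum of $N$ independent contributions, one from each initial draw. Each contribution is the total payoff of a family that moves with the limiting kernels and has Poisson offspring numbers. The asymptotic variance of HS is the variance of one such contribution, and the estimated tuning parameters play no part in it.

## A Proofs for Section 3

### A.1 Preliminaries

When treating one step, we write $\mathcal F$ for the history before it and drop the index $n$ from $\pi_n$, $\zeta_n$, $\hat\zeta_n$, and $K_{n,z}$. We use Markov's inequality in the form

$$
\mathbb P(|R|>\varepsilon)\le\mathbb E\big[\min\{1,\mathbb E[|R|\mid\mathcal F]/\varepsilon\}\big],
$$

and likewise for $R^2$, so conditional moments need only be small in probability. We ignore $\mathcal F$-measurable events whose probability tends to zero, such as $|\hat\zeta-\zeta|>\rho$. Dominated functions of $X$ are integrable, because each $K_n$ preserves $\mathcal G$ and each $d\pi_n/d\pi_1$ is bounded.

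**Proof of Lemma 1.** At any step, the claim for single functions implies the uniform claim. Let $\omega_\varepsilon(x)$ be the supremum of $|\psi_a(x)-\psi_{a'}(x)|$ over $a,a'$ at distance less than $\varepsilon$. This function is dominated and, by separability, measurable. Uniform continuity and dominated convergence give $\mathbb E[\omega_\varepsilon(X)]\to0$ as $\varepsilon\to0$. The largest error over all $a$ exceeds the largest error over a finite $\varepsilon$-net by at most

$$
\frac1N\sum_i\omega_\varepsilon(x^i)+\mathbb E[\omega_\varepsilon(X)]\xrightarrow{p}2\,\mathbb E[\omega_\varepsilon(X)].
$$

For single functions we use induction over the steps. The initialization is the *iid* weak law, and a correction merely changes $\psi$. Before a selection, $N^{-1}\sum_iw^i\xrightarrow{p}1$ and $ESS/N\xrightarrow{p}1/\mathbb E[w^2]$. By Assumption 4, the algorithm makes the same decision as the reference particle with probability tending to one.

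After resampling or mutation, the new particles are independent given $\mathcal F$. The conditional mean of the new average is, respectively,

$$
\frac{\sum_iw^i\psi(\theta^i,1)}{\sum_iw^i}\qquad\text{or}\qquad\frac1N\sum_iK_{\hat\zeta}\big[\psi(\cdot,w^i)\big](\theta^i).
$$

Each converges in probability to the new $\mathbb E[\psi(X)]$. For the first, use the induction hypothesis and (1). For the second, use its uniform version with $a=z$, dominated convergence, and $\hat\zeta\xrightarrow{p}\zeta$.

For bounded $\psi$ the conditional variance is $O(1/N)$, which proves the claim. For general $\psi$, the new average of $|\psi|\mathbf 1\{|\psi|>L\}$ has a conditional mean converging to $\mathbb E[|\psi(X)|\mathbf 1\{|\psi(X)|>L\}]$. This tends to zero as $L\to\infty$, so Markov's inequality finishes the proof. $\square$

### A.2 Proof of Proposition 1

At the initialization the $Y^i$ are *iid* with mean $\pi_1f$ and finite variance, so the Lindeberg–Lévy theorem applies. By induction, it suffices to show at each later step that $Y^\circ$ is a payoff and that $T_N(Y)$ and $T_N(Y^\circ)$ can be realized with a difference of $o_p(1)$. For a correction or a selection without resampling, the two sums are the same. In the two remaining cases, $x^i=(\theta^i,w^i)$ denotes the particles before the step.

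**Resampling.** Put $f_0=f-\pi f$ and $s(\theta)=\mathbb E[(Y(\theta,1)-\pi f)^2]$. Then $s\in\mathcal G$ and $f_0^2\le s$. The Poisson sum $Y^\circ(\theta,w)$ has mean $wf_0$ and second moment $ws+w^2f_0^2$, so it is a payoff.

Let $S=\sum_iw^i$. Given $\mathcal F$, generate *iid* variables $\xi_1,\xi_2,\dots$ by choosing an index $i$ with probability $w^i/S$ and drawing $Y(\theta^i,1)-\pi f$. Independently draw $J\sim\text{Poisson}(S)$. Among the first $J$ choices, the counts of the indices are independent Poisson$(w^i)$ variables. We may therefore take

$$
\sqrt N\,T_N(Y)=\xi_1+\dots+\xi_N,\qquad\sqrt N\,T_N(Y^\circ)=\xi_1+\dots+\xi_J.
$$

The induction hypothesis for the payoff $w$ gives $S-N=O_p(\sqrt N)$. Since $J$ has conditional mean and variance $S$, also $J-N=O_p(\sqrt N)$. By Lemma 1 and (1),

$$
\mathbb E[\xi_1\mid\mathcal F]=\frac1S\sum_iw^if_0(\theta^i)=o_p(1),\qquad
\mathbb E[\xi_1^2\mid\mathcal F]=\frac1S\sum_iw^is(\theta^i)=O_p(1).
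$$

The two sums differ in $|J-N|$ terms. Given $\mathcal F$ and $J$, the second moment of their difference is thus at most

$$
(J-N)^2\,\big(\mathbb E[\xi_1\mid\mathcal F]\big)^2+|J-N|\,\mathbb E[\xi_1^2\mid\mathcal F]=o_p(N).
$$

Hence $T_N(Y)-T_N(Y^\circ)=o_p(1)$.

**Mutation.** For $|z-\zeta|\le\rho$, let $F_z(\cdot\mid x)$ be the distribution function of $Y(\theta',w)$ when $\theta'\sim K_z(\theta,\cdot)$. Let $Q_z(x,\cdot)$ be its quantile function on $(0,1)$. It is jointly measurable, because $Q_z(x,r)\le y$ if and only if $r\le F_z(y\mid x)$.

For fixed $w$ and $y$, both $F_z(y\mid x)$ and the second moment of this law have the form $K_zg(\theta)$ with $g\in\mathcal G$. They are therefore continuous in $z$. The second moments are dominated, so $Y^\circ$ is a payoff. As $z'\to z$, convergence of the distribution functions gives $Q_{z'}(x,\cdot)\to Q_z(x,\cdot)$ almost everywhere. The $L^2$ norms converge too, so the convergence holds in $L^2(0,1)$. Consequently,

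$$
d_z(x)=\int_0^1\big(Q_z(x,r)-Q_\zeta(x,r)\big)^2dr
$$

is dominated, continuous in $z$, and zero at $z=\zeta$.

Take *iid* uniform variables $U^i$ independent of $\mathcal F$. Use $Q_{\hat\zeta}(x^i,U^i)$ as the payoffs in $T_N(Y)$ and $Q_\zeta(x^i,U^i)$ as those in $T_N(Y^\circ)$. The centering constants agree by invariance. Given $\mathcal F$, the variance of $T_N(Y)-T_N(Y^\circ)$ is at most $N^{-1}\sum_id_{\hat\zeta}(x^i)$. This is $o_p(1)$ by Lemma 1, since $\mathbb E[d_z(X)]\to0$ as $z\to\zeta$.

The conditional mean of the difference is zero if $\hat\zeta=\zeta$. Otherwise, writing $\hat\zeta=\zeta+tu$ with $t>0$ and $|u|=1$, it equals

$$
\sqrt N\,t\cdot\frac1N\sum_iw^iD_{t,u}f(\theta^i).
$$

The first factor is $O_p(1)$ by Assumption 3(i). For every fixed $t>0$ and $u$, equation (1) and invariance give $\mathbb E[wD_{t,u}f(\theta)]=\pi(D_{t,u}f)=0$. By Lemma 1 with $a=(t,u)$, the second factor is therefore $o_p(1)$ uniformly in $(t,u)$. Hence $T_N(Y)-T_N(Y^\circ)=o_p(1)$. $\square$

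### A.3 Proof of Theorem 1

Put $f=h-\pi_nh$. After each step of stage $n$, the estimation error multiplied by $\sqrt N$ is $T_N(wf)/(N^{-1}\sum_iw^i)$. The denominator tends to one, so Proposition 1 gives the limit $N(0,\sigma^2(wf))$, with or without adaptation.

It remains to check the formulas in (2). We claim that, for any payoff, $\sigma^2(Y)-\mathbb E[Y(X)^2]$ depends on $Y$ only through its mean function $g$. At the initialization this quantity is $-(\pi_1g)^2$. Passing from $Y$ after a step to $Y^\circ$ before it preserves $\sigma^2$ and gives a mean function determined by $g$. It also preserves the second moment at the reference particle, except at a resampling stage, where it adds

$$
\mathbb E\big[w^2(g(\theta)-\pi_ng)^2\big]-(\pi_ng)^2.
$$

This too depends only on $g$, so the claim follows by induction. Comparing $Y$ with the nonrandom payoff $wg$ gives

$$
\sigma^2(Y)=\sigma^2(wg)+\mathbb E\big[\mathbb V[Y(X)\mid X]\big]. \tag{3}
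$$

Now apply (3) to $(wf)^\circ$.

- For a correction, $(wf)^\circ=wv_nf$ is nonrandom and $\pi_{n-1}(v_nf)=0$.
- For resampling, $(wf)^\circ$ is $f(\theta)$ times a Poisson$(w)$ variable. Its mean function is $f$, and its conditional variance $wf^2$ has expectation $\mathbb V_{\pi_n}[h]$ by (1). Without resampling nothing changes.
- For a mutation, the mean function is $K_nh-\pi_n(K_nh)$ and the conditional variance is $w^2\mathbb V_{K_n(\theta,\cdot)}[h]$.

These are the three lines of (2). $\square$

## B Proof for Section 4

**Proof of Proposition 2.** Let $q_z$ be the proposal density, and let $\theta'$ agree with $\theta$ outside block $b$. One update has the form

$$
P_zg(\theta)=g(\theta)+\int\big[g(\theta')-g(\theta)\big]a_z(\theta,\theta')\,d\theta'_b,\qquad
a_z=\min\{q_z(\theta'|\theta),\ r\,q_z(\theta|\theta')\}.
$$

Here $r=\pi_n(\theta')/\pi_n(\theta)$ is the ratio of target densities. It is zero for $\theta'\notin\Theta$, and any convention independent of $z$ may be used when $\pi_n(\theta)=0$. The symmetry of $\pi_n(\theta)a_z(\theta,\theta')$ gives invariance.

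For $z$ in a small closed ball around $\zeta$ and a large constant $A$,

$$
a_z\le q_z(\theta'|\theta)\le\bar q:=Ae^{-|\theta_b'-\theta_b|^2/A}+Ae^{-|\theta_b'|^2/A}.
$$

The $z$-gradients of $\log q_z(\theta'|\theta)$ and $\log q_z(\theta|\theta')$ are convex combinations of Gaussian scores. They are thus bounded by $L=A(1+|\theta|+|\theta'|)^2$. Unless $a_z$ vanishes for all $z$, the function $\log a_z$ is $L$-Lipschitz. In either case,

$$
|a_z-a_\zeta|\le L\bar q\,|z-\zeta|.
$$

Moreover, $(a_{\zeta+tu}-a_\zeta)/t$ extends continuously to $t=0$. If the two terms in the minimum agree at $\zeta$, it is the minimum of the difference quotients of two smooth functions. Otherwise $a_z$ coincides near $\zeta$ with one smooth function.

Call a family $g_z$ *regular* if $g_{\zeta+tu}=g_\zeta+te_{t,u}$, where $g_\zeta\in\mathcal G$ and $e_{t,u}$ is dominated and continuous on $[0,\rho]\times\{|u|=1\}$. For such a family, the difference quotient of $P_zg_z$ is

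$$
P_{\zeta+tu}e_{t,u}(\theta)+\int\big[g_\zeta(\theta')-g_\zeta(\theta)\big]\frac{a_{\zeta+tu}-a_\zeta}{t}\,d\theta'_b.
$$

Integrating a polynomial bound against $\bar q$ gives a polynomial bound in $\theta$. Hence $P_\zeta g_\zeta\in\mathcal G$, and both terms above are dominated. Dominated convergence gives their continuity up to $t=0$. Thus $P_zg_z$ is regular. Starting from the constant family $g$ and repeating this for each block update proves Assumption 3(ii). $\square$
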